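# Worst-Case Slowdown of the SOR Iterative Method by Elimination Preconditioners for Positive Definite Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** $M$-matrices and symmetric positive definite (SPD) matrices are the two classical settings of relaxation methods. For $M$-matrices, a preliminary step of Gaussian elimination is known to help the Gauss-Seidel method. We determine how much it can harm the SOR method for SPD matrices. Measure the number of sweeps by $1/(1-\|T\|^2)$, where $\|T\|$ is the energy norm of the iteration matrix, and suppose that this number is at most $K$. After $k$ elimination steps it is at most an absolute constant times $K^2k$ if $k\le K$, $K^{5/2}k^{1/2}$ if $K\le k\le K^3$, and $K^4\log^2(ek/K^3)$ if $k\ge K^3$. For each fixed relaxation parameter in $(0,2)$ and all large $K$, these orders are attained in suitable dimensions, even by the asymptotic rate. In particular, eliminating one unknown can square the number of sweeps. We also show that one step can move the Gauss-Seidel spectral radius from arbitrarily near $0$ to arbitrarily near $1$.

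## 1. Introduction

SPD matrices arise in finite element methods, least squares problems, and kernel regression, and relaxation methods are used in all three areas. Consider the linear system

$$Ax=b,\tag{1.1}$$

where $A=D-L-U\in R^{n\times n}$, with $D$ diagonal and nonsingular, $L$ strictly lower triangular, and $U$ strictly upper triangular. The AOR method [1] has the iteration matrix

$$T_{\gamma,\omega}(A)=(D-\gamma L)^{-1}[(1-\omega)D+(\omega-\gamma)L+\omega U].\tag{1.2}$$

The SOR matrix is $T_\omega=T_{\omega,\omega}$, and $T_1$ is the Gauss-Seidel matrix.

Milaszewicz [2] proposed eliminating the first column of $A$ before iterating. In 2003, Hadjidimos et al. [3] introduced parameters into this step, multiplying (1.1) by

$$P(\alpha)=\begin{bmatrix}1&0&\cdots&0\\-\alpha_2a_{21}/a_{11}&1&\cdots&0\\\vdots&\vdots&\ddots&\vdots\\-\alpha_na_{n1}/a_{11}&0&\cdots&1\end{bmatrix}.\tag{1.3}$$

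Alanelli and Hadjidimos [4] studied several elimination steps. Liu and Chen [5] showed that, for irreducible nonsingular $M$-matrices and $0<\alpha_i<1$, the preconditioner lowers the AOR spectral radius when $0\le\gamma\le\omega\le1$, $\omega\ne0$, $\gamma\ne1$. They also proved a convergence theorem for $H$-matrices.

Those comparison theorems depend on the signs of the entries. If $A$ is only SPD, its Schur complements are SPD, so SOR still converges after elimination. We ask how much slower it can be.

The closest results known to us are the following. Oswald [6] (see also [7]) bounded the SOR rate in terms of the extreme eigenvalues and $\log n$, and showed that the logarithm is necessary. If Gauss-Seidel needs $K$ sweeps for $A$ (Definition 2.1), his argument and Lemma 3.1(c) below give $O(K^4\log^2n)$ sweeps for a Schur complement. Sun and Ye [8] showed that cyclic relaxation can be much slower than randomized relaxation. For the randomized method the standard rate bound can only improve under elimination, and Lok and Rebrova [9] use elimination to accelerate it.

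We prove that the worst case after $k$ steps has the order

$$\Phi(K,k)=\begin{cases}K^2k,&1\le k\le K,\\K^{5/2}k^{1/2},&K\le k\le K^3,\\K^4\log^2(ek/K^3),&k\ge K^3.\end{cases}\tag{1.4}$$

The upper bound is uniform in $n$ and in $\omega\in(0,2)$. The lower bound holds for each fixed $\omega$, all sufficiently large $K$, and all $k$. The order of the extremal matrices grows with $K$ and $k$, and no sparsity is imposed on them.

Section 2 collects notation and tools. The upper bounds are proved in Section 3. Section 4 shows that they are attained, and that the energy norm in their hypothesis cannot be replaced by the spectral radius. Section 5 contains two examples.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_A$ for the operator norm induced by $(y^TAy)^{1/2}$. The relation $G\preceq G'$ means that $G'-G$ is positive semidefinite. For a Hermitian matrix $G$, let $\Delta(G)$ be its strictly upper triangular part plus half of its diagonal, so that $G=\Delta(G)+\Delta(G)^*$.

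Throughout, $0<\omega<2$ and $\tau=(2-\omega)/\omega$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants $c_\omega,C_\omega$ depend only on $\omega$.

**Definition 2.1.** For an SPD matrix $A$, put

$$N_\omega(A)=\frac1{1-\|T_\omega(A)\|_A^2},\qquad R_\omega(A)=\frac1{1-\rho(T_\omega(A))^2}.\tag{2.1}$$

Thus $\lceil2N_\omega\rceil$ sweeps reduce the energy norm of every error by a factor of at least $e$. The number $R_\omega\le N_\omega$ plays the same role asymptotically.

**Definition 2.2.** For $1\le k<n$, let $A^{(k)}$ be the Schur complement of the leading $k\times k$ block of $A$. For a scalar $\alpha\in[0,1)$, let $A_\alpha=A-\alpha Ae_1e_1^TA/a_{11}$. For $\alpha=1$, let $A_\alpha=A^{(1)}$.

**Lemma 2.3** (see [6, 10]). *Let $A$ be SPD and $M=D/\omega-L$, so that $M^T=\frac\tau2D+\Delta(A)$. Then $\|T_\omega(A)\|_A<1$ and*

$$N_\omega(A)=\max_{y\ne0}\frac{\|(\tau D)^{-1/2}M^Ty\|^2}{y^TAy}=\max_{y\ne0}\frac{\|(\tau D)^{-1/2}My\|^2}{y^TAy}.\tag{2.2}$$

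*Proof.* For $T=I-M^{-1}A$ we have $A-T^TAT=AM^{-T}(\tau D)M^{-1}A$. Hence $N_\omega(A)=\|A^{-1/2}M(\tau D)^{-1/2}\|^2$, and transposition gives the first formula. The adjoint of $T$ in the energy inner product is $I-M^{-T}A$. It has the same norm, which gives the second formula. □

**Lemma 2.4.** *Let $A$ be SPD.*

(a) *The SOR spectral radius of the system obtained by $k$ steps of Gaussian elimination is $\rho(T_\omega(A^{(k)}))$.*

(b) *If $\alpha_2=\cdots=\alpha_n=\alpha\in[0,1]$, then $A_\alpha$ is SPD and $\rho(T_\omega(P(\alpha)A))=\rho(T_\omega(A_\alpha))$.*

*Proof.* In (a), the iteration matrix is block upper triangular. Its eigenvalues are $1-\omega$ and those of $T_\omega(A^{(k)})$. The latter matrix has determinant $(1-\omega)^{n-k}$, so its spectral radius is at least $|1-\omega|$. This proves (a), and also (b) for $\alpha=1$.

For $\alpha<1$ and $y=(y_1,y')$ we have

$$y^TA_\alpha y=(1-\alpha)y^TAy+\alpha\,y'^TA^{(1)}y',\tag{2.3}$$

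so $A_\alpha$ is SPD. It differs from $P(\alpha)A$ only by the factor $1-\alpha$ in the first row, and row scaling does not change $T_\omega$. □

The next lemma adapts the dyadic argument of the Rademacher-Menshov theorem [11].

**Lemma 2.5.** *Let $w_1,\dots,w_m$ and $p_1,\dots,p_m$ be vectors in a Euclidean space, and let $\Gamma\ge1$ and $Z\ge0$. Suppose that*

(a) $\sum_j\langle w_j,u\rangle^2\le\Gamma\|u\|^2$ *for every $u$;*

(b) $\|p_j\|\le Z$ *for every $j$;*

(c) $\sum_l\|p_{j_{l+1}}-p_{j_l}\|^2\le\Gamma Z^2$ *whenever $j_1\le j_2\le\cdots$.*

*Then, with $E=\sum_j\|w_j\|^2$,*

$$\Big(\sum_j\langle w_j,p_j\rangle^2\Big)^{1/2}\le C\,\Gamma Z\log\big(1+\sqrt E/\Gamma\big).\tag{2.4}$$

*Proof.* The left side is at most $Z\sqrt E$, which suffices if $E\le\Gamma^2$. Let $E>\Gamma^2$, and discard the indices with $w_j=0$.

Cut $[0,E)$ into consecutive half-open intervals of lengths $\|w_j\|^2$. On the $j$th interval put $w(t)=w_j/\|w_j\|$ and $p(t)=p_j$. The left side of (2.4) is the seminorm $|p|_w=(\int\langle w(t),p(t)\rangle^2dt)^{1/2}$. For an interval $I$ and a fixed vector $u$,

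$$\int_I\langle w(t),u\rangle^2dt\le\min\{\Gamma,|I|\}\,\|u\|^2.$$

On each dyadic subinterval of length $2^{-l}E$, let $p^{(l)}$ equal the value of $p$ at the left endpoint. Put $p^{(-1)}=0$. The difference $p^{(l)}-p^{(l-1)}$ is constant on these $2^l$ intervals. For $l\ge1$, half of its values vanish and the others are increments of $p$ over disjoint intervals. By (b) and (c), for every $l\ge0$ the squared norms of its values sum to at most $Z^2\min\{\Gamma,2^{l+1}\}$. Since $p^{(l)}\to p$ boundedly almost everywhere,

$$|p|_w\le Z\sum_{l\ge0}\big(\min\{\Gamma,2^{l+1}\}\min\{\Gamma,2^{-l}E\}\big)^{1/2}.$$

At most $1+\log_2(E/\Gamma^2)$ terms satisfy $\Gamma\le2^l\le E/\Gamma$, and each is at most $\Gamma$. The other terms are dominated by two geometric series with sum at most $C\Gamma$. □

## 3. Convergence Theorems for SPD Matrices

In this section $A$ is SPD, $N_\omega(A)\le K$, and $1\le k<n$. A positive diagonal congruence preserves $N_\omega$ and commutes with the operations of Definition 2.2. We may therefore assume that $\tau D=I$, and we write $\delta=1/\tau$ for the common diagonal entry.

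Choose vectors $v_j$ with $a_{ij}=\langle v_i,v_j\rangle$. Let $\Pi$ be the orthogonal projector onto the span of $v_1,\dots,v_k$, and let $Q=I-\Pi$. Then $A^{(k)}$ is the Gram matrix of $Qv_{k+1},\dots,Qv_n$. For $y\in R^n$ define

$$p_j=\sum_{i\ge j}y_iv_i,\qquad q_j=\frac{p_j+p_{j+1}}2,\qquad z_j=(M^Ty)_j=\frac{y_j}2+\langle v_j,q_j\rangle,\tag{3.1}$$

where $p_{n+1}=0$. A prime denotes restriction to the indices $j>k$, and $Z=\|z'\|$.

**Lemma 3.1.** *With this notation:*

(a) $Z^2\le K\,y'^TA^{(k)}y'$;

(b) $\|p_j\|\le Z$ *for $j>k$,* $\|y'\|\le2Z$, *and* $\|z'-y'/2\|\le Z$;

(c) *the eigenvalues of $A$ lie in $[1/(4K),4K]$.*

*Proof.* By (2.2), $Z^2\le\|z\|^2\le Ky^TAy$. Since $Z$ does not depend on $y_1,\dots,y_k$, minimizing over these entries gives (a).

Next, $\|p_j\|^2-\|p_{j+1}\|^2=2y_j\langle v_j,q_j\rangle=2y_jz_j-y_j^2$. Therefore

$$\|p_j\|^2=\sum_{i\ge j}\big[z_i^2-(z_i-y_i)^2\big].\tag{3.2}$$

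This gives $\|p_j\|\le Z$ for $j>k$ and $\|z'-y'\|\le Z$, and (b) follows.

Taking $j=1$ in (3.2) gives $\|y\|\le2\|z\|$ and $y^TAy\le2\|y\|\|z\|$. Together with $\|z\|^2\le Ky^TAy$, these prove (c). □

For one step the bound is explicit.

**Theorem 3.2.** *Let $A$ be SPD, $0<\omega<2$, and $N_\omega(A)\le K$. Then, for $0\le\alpha\le1$,*

$$N_\omega(A_\alpha)\le K\big(1+\alpha\sqrt{K-1}\big)^2.\tag{3.3}$$

*Proof.* Take $k=1$. The second formula in (2.2), with $y=e_1$, gives $(1+\delta)^2/4+\sum_{j>1}a_{j1}^2\le K\delta$. Since $(1+\delta)^2/4\ge\delta$,

$$\sum_{j>1}\|\Pi v_j\|^2=\sum_{j>1}a_{j1}^2/\delta\le K-1.\tag{3.4}$$

Put $G=I-\alpha\Pi$, $t_j=\|\Pi v_j\|^2/\delta$, and $d_j=1-\alpha t_j$. The entries of $A_\alpha$ are $\langle Gv_i,v_j\rangle$, with the index $1$ omitted if $\alpha=1$. Its diagonal entries are $\delta d_j$. Thus the vector in the first numerator of (2.2), formed for $A_\alpha$, has the components

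$$\tilde z_j=\tfrac12d_j^{1/2}y_j+d_j^{-1/2}\langle Gv_j,q_j\rangle=d_j^{1/2}z_j+d_j^{-1/2}\langle(G-d_jI)v_j,q_j\rangle.\tag{3.5}$$

Now $(G-d_jI)v_j=\alpha t_jQv_j-\alpha(1-t_j)\Pi v_j$. Its squared norm is $\alpha^2\delta t_j(1-t_j)\le\alpha^2d_j\|\Pi v_j\|^2$. By Lemma 3.1(b) and (3.4),

$$\|\tilde z'\|\le\kappa Z,\qquad\kappa=1+\alpha\sqrt{K-1}.$$

For $\alpha=1$, Lemma 3.1(a) completes the proof. For $\alpha<1$ we also have $\tilde z_1=\sqrt{1-\alpha}\,z_1$. Hence, by Lemma 3.1(a) and (2.3),

$$\|\tilde z\|^2\le\kappa^2\big[(1-\alpha)\|z\|^2+\alpha Z^2\big]\le\kappa^2K\,y^TA_\alpha y.\qquad\square$$

Applying (3.3) repeatedly would give a bound that is doubly exponential in $k$. The true growth is much slower.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every SPD matrix $A$ of order $n$, every $0<\omega<2$, and every $1\le k<n$,*

$$N_\omega(A)\le K\quad\Longrightarrow\quad N_\omega(A^{(k)})\le C\,\Phi(K,k).\tag{3.6}$$

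*Proof.* Put $d_j=\|Qv_j\|^2/\delta$ for $j>k$. As in (3.5), we have to estimate the vector with components

$$\tilde z_j=\tfrac12d_j^{1/2}y_j+d_j^{-1/2}\langle Qv_j,q_j\rangle.\tag{3.7}$$

Lemma 3.1(a), with $y=e_j$, gives

$$\frac{(1+\delta)^2}4+\sum_{k<i<j}a_{ij}^2\le K\delta d_j.\tag{3.8}$$

In particular, $d_j\ge1/K$. The sets $J_d=\{j>k:d/2<d_j\le d\}$, with $d=1,\frac12,\frac14,\dots$ and $d\ge1/K$, therefore partition the indices.

Put $w_j=\Pi v_j$ for $j\in J_1$ and $w_j=Qv_j$ otherwise. We claim that

$$E_d:=\sum_{j\in J_d}\|w_j\|^2\le16kKd^2.\tag{3.9}$$

For $d=1$ we have $E_d\le k\|A\|\le4kK$. For $d\le1/2$, let $B$ be the principal submatrix of $A$ on $J_d$, and let $B'$ be the Gram matrix of the vectors $\Pi v_j$, $j\in J_d$. Then $0\preceq B'\preceq B$, the rank of $B'$ is at most $k$, and $\operatorname{tr}B'\ge\delta|J_d|/2\ge E_d/(2d)$. Summing (3.8) over $J_d$ gives $\|B\|_F^2\le4KE_d$. Hence

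$$\frac{E_d^2}{4d^2k}\le\frac{(\operatorname{tr}B')^2}k\le\|B'\|_F^2\le\|B\|_F^2\le4KE_d,$$

which proves (3.9).

Apply Lemma 2.5 on $J_d$ with $\Gamma=16K$, once to the sequence $p_j$ and once to $p_{j+1}$. Its hypotheses follow from Lemma 3.1. For hypothesis (c), note that the squared norms of increments over disjoint index intervals sum to at most $\|A\|\|y'\|^2\le16KZ^2$. With $\sigma=\sqrt{k/K}$ we obtain

$$\sum_{j\in J_d}\langle w_j,q_j\rangle^2\le CK^2Z^2\log^2(1+d\sigma).$$

For $j\in J_1$ we have $\langle Qv_j,q_j\rangle=(z_j-y_j/2)-\langle w_j,q_j\rangle$. So (3.7) and Lemma 3.1(b) give

$$\|\tilde z\|^2\le CZ^2(1+K^2\Sigma),\qquad\Sigma=\sum_dd^{-1}\log^2(1+d\sigma).\tag{3.10}$$

There are three cases.

(i) If $k\le K$, then $\Sigma\le\sigma^2\sum_dd\le2k/K$.

(ii) If $K\le k\le K^3$, then $\Sigma\le C\sigma$. Indeed, the sum of $t^{-1}\log^2(1+t)$ over any positive geometric progression of ratio $2$ is bounded by an absolute constant.

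(iii) If $k\ge K^3$, write $d=2^ld_0$, where $l\ge0$ and $1/K\le d_0<2/K$. Then $\log(1+d\sigma)\le(l+2)\log(ek/K^3)$, so $\Sigma\le CK\log^2(ek/K^3)$.

In each case $K(1+K^2\Sigma)\le C\Phi(K,k)$. The theorem follows from (3.10), Lemma 3.1(a), and Lemma 2.3. □

## 4. Sharpness of the Bounds

We first give a criterion for SOR to have an eigenvalue near the unit circle. The use of the Schur form together with triangular truncation goes back to Kahan [12].

**Lemma 4.1.** *Let $G$ be SPD of order $n\ge2$, with diagonal part $D$. Suppose that $\tau D\preceq\beta G$, and that some nonzero complex vector $x$ satisfies*

$$|\operatorname{Im}x^*\Delta(G)x|\ge\Lambda\,x^*Gx,\qquad\Lambda\ge2\beta\lceil\log_2n\rceil.$$

*Then $R_\omega(G)\ge\Lambda^2/(4\beta)$.*

*Proof.* Write

$$V=G^{-1/2}\big(\tau D+\Delta(G)^T-\Delta(G)\big)G^{-1/2}=X+\mathrm iY,$$

with $X,Y$ Hermitian. Then $X$ is positive definite, $\|X\|\le\beta$, and $\|Y\|\ge2\Lambda$.

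After a unitary change of basis, $V=\operatorname{diag}(\zeta_j)+\Theta$ with $\Theta$ strictly upper triangular. In this basis $\Theta$ is twice the strictly upper triangular part of $X$. Repeated bisection writes that part as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $X$ on disjoint rows and disjoint columns. Thus $\|\Theta\|\le2\beta\lceil\log_2n\rceil\le\Lambda$.

Since $Y=\operatorname{diag}(\operatorname{Im}\zeta_j)+(\Theta-\Theta^*)/(2\mathrm i)$, some eigenvalue $\zeta$ of $V$ has $|\operatorname{Im}\zeta|\ge\Lambda$. Also $0<\operatorname{Re}\zeta\le\beta$. The matrix $T_\omega(G)$ is similar to $I-2(V+I)^{-1}$, so it has the eigenvalue $\lambda=(\zeta-1)/(\zeta+1)$, and

$$\frac1{1-|\lambda|^2}=\frac{|\zeta+1|^2}{4\operatorname{Re}\zeta}\ge\frac{\Lambda^2}{4\beta}.\qquad\square$$

Our matrices depend on a large integer $H$ and an integer $r\ge1$, which will be comparable to $K$ and $k$. Define $s,m,d,\eta,h$ by

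$$s=\min\{H,\lceil H^{3/2}r^{-1/2}\rceil\},\qquad m=rs,\qquad d=\frac sH,\qquad\eta=\frac{s\sqrt r}{H^{3/2}}=2\sinh h.\tag{4.1}$$

If $r\le H$, then $s=H$ and $\eta=\sqrt{r/H}$. If $H\le r\le H^3$, then $1\le\eta\le2$. If $r\ge H^3$, then $s=1$ and $\eta=\sqrt{r/H^3}$. Since $h$ is comparable to $\log(1+\eta)$, in all three cases

$$\eta\ge H^{-1/2},\qquad Hh\ge c\sqrt H,\qquad\frac{H^4h^2}s\ge c\,\Phi(H,r),\qquad\frac{Hh}{\log(4m)}\ge\frac{c\sqrt H}{\log H}.\tag{4.2}$$

**Lemma 4.2.** *Let $H$ exceed a suitable absolute constant, and let $r\ge1$. There are real symmetric positive semidefinite matrices $B,E_0,E_1$ of order $2m$ and a complex vector $x$ such that*

(a) $B\succeq I/(4H)$, $E_1\preceq B/2$, *and $E_0,E_1$ have rank at most $2r$;*

(b) *the diagonal entries of $B$ lie in $[d/3,2d]$, and those of $E_0$ equal $1$;*

(c) $\|\Delta(B)y\|^2+\|\Delta(E_0)y\|^2\le CH\,y^*By$ *for all $y$;*

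(d) $\|x\|^2\le m$, $x^*Bx\le Cm/H$, *and* $|\operatorname{Im}x^*\Delta(E_1)x|\ge cHhm$.

*Proof.* It suffices to construct complex Hermitian matrices of order $m$ with these properties and with $E_0,E_1$ of rank at most $r$. Indeed, replace each entry $p+\mathrm iq$ by the block $\left[\begin{smallmatrix}p&-q\\q&p\end{smallmatrix}\right]$, and replace $x$ by $x\otimes(1,-\mathrm i)^T/\sqrt2$. This doubles ranks and preserves products, adjoints, the order $\preceq$, and the quantities in (d). On Hermitian matrices it commutes with $\Delta$.

We shall take $B=B_0+W$ and

$$x_j=\sin\frac{\pi j}{m+1},\qquad1\le j\le m.$$

Extend vectors by zero to all integer indices, and let $\nabla$ denote the first difference. Then

$$\|x\|^2=\frac{m+1}2,\qquad\|\nabla x\|_1\le2,\qquad\|\nabla x\|^2\le\frac Cm,\qquad\|\nabla^2x\|_1\le\frac Cm.\tag{4.3}$$

*Step 1: the matrices $B_0$ and $E_0$.* On vectors of length $s$, let $(Yy)_i=\sum_{j\ge i}(-1)^jy_j$, and let $o=((-1)^j)_{j=1}^s$. Put

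$$B_0=H^{-1}I_r\otimes Y^TY,\qquad E_0=I_r\otimes oo^T.$$

Since $\|y\|\le2\|Yy\|$, we have $B_0\succeq I/(4H)$. Since $(Y^TY)_{ij}=(-1)^{i+j}\min\{i,j\}$, the diagonal entries of $B_0$ are at most $d$. With $(Yy)_{s+1}=0$, we also have

$$\Delta(Y^TY)=\operatorname{diag}(1,\dots,s)\,\Delta(oo^T),\qquad(\Delta(oo^T)y)_i=(-1)^i\,\frac{(Yy)_i+(Yy)_{i+1}}2.$$

As $s\le H$, it follows that

$$\|\Delta(B_0)y\|^2\le\|\Delta(E_0)y\|^2\le H\,y^*B_0y.\tag{4.4}$$

Every alternating sum of consecutive entries of $x$ has modulus at most $1+\|\nabla x\|_1\le3$. Hence $x^*B_0x\le9m/H$.

*Step 2: the matrix $W$.* Consider the rational function

$$g(z)=\Big(\frac1H+\frac1d\,\frac{1-z}{1+z}+\frac1m\,\frac{1+z}{1-z}\Big)^{-1}.$$

In the unit disk $\operatorname{Re}(1/g)\ge1/H$, so $g$ has no pole in the closed disk. Moreover, $d/3\le g(0)\le d$. Put $t=\tan(\theta/2)$ and $\nu=\sqrt{d/m}=(rH)^{-1/2}$, and note that $m\nu=H\eta$. On the unit circle,

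$$f(\theta):=\operatorname{Re}g(e^{\mathrm i\theta})=\frac{|g(e^{\mathrm i\theta})|^2}H=\frac H{1+\eta^{-2}(t/\nu-\nu/t)^2}.\tag{4.5}$$

Let $\phi(\theta)=(e^{\mathrm ij\theta})_{j=1}^m$, and define the Toeplitz matrix

$$W=\frac1{2\pi}\int_{-\pi}^\pi f\,\phi\phi^*\,d\theta.$$

Its diagonal entries equal $g(0)$, so (b) holds. Since $g$ is analytic, $\Delta(W)=\frac1{4\pi}\int g(e^{\mathrm i\theta})\phi\phi^*d\theta$. Bessel's inequality and (4.5) give

$$\|\Delta(W)y\|^2\le\frac1{8\pi}\int_{-\pi}^\pi|g|^2|\phi^*y|^2d\theta=\frac H4\,y^*Wy.$$

Together with (4.4), this proves (c).

To estimate $x^*Wx$, split the integral at $|t|=\nu/2$. For $|t|\le\nu/2$, formula (4.5) gives

$$f\le2m^2t^2/H\le2m^2|1-e^{\mathrm i\theta}|^2/H.$$

This part contributes at most $2m^2\|\nabla x\|^2/H\le Cm/H$. For $|t|\ge\nu/2$,

$$|\phi^*x|\le\frac{\|\nabla^2x\|_1}{|1-e^{\mathrm i\theta}|^2}\le\frac C{m\nu^2}=\frac Cd.$$

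This part contributes at most $Cg(0)/d^2\le CH/s$. The first inequality in (4.2) says that $rs^2\ge H^2$, so $H/s\le m/H$. Thus $x^*Bx\le Cm/H$.

*Step 3: the matrix $E_1$.* Put $t_\pm=\nu e^{\pm h}$ and $\theta_\pm=2\arctan t_\pm$. By (4.5), $f\ge H/2$ on $[\theta_-,\theta_+]$. We have

$$t_+-t_-=\nu\eta=\frac s{H^2},\qquad t_+\le\frac2{\sqrt H},\qquad mt_-\ge\frac{H\eta}{1+\eta}\ge\frac{\sqrt H}2.$$

For large $H$, therefore, $\theta_+\le1$ and $m\theta_-\ge\sqrt H/2$.

Divide $[\theta_-,\theta_+]$ into $r$ intervals $I_l$ with midpoints $\theta_l$ and common length $\ell\le2s/(rH^2)\le2/m$. Let

$$a_l=\frac1\ell\int_{I_l}\phi\,d\theta=(\chi_je^{\mathrm ij\theta_l})_{j=1}^m,\qquad\chi_j=\frac{\sin(j\ell/2)}{j\ell/2},\qquad E_1=\frac{H\ell}{8\pi}\sum_{l=1}^ra_la_l^*.$$

The Cauchy-Schwarz inequality gives $\ell\,a_la_l^*\preceq\int_{I_l}\phi\phi^*d\theta$. Hence $E_1\preceq W/2$, and (a) holds.

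The numbers $\chi_j$ decrease and lie in $[\sin1,1]$. Put $u_j=\chi_jx_j$ and $\kappa_p=\sum_ju_ju_{j+p}$. Then $\kappa_0\ge m/3$, $\|\nabla u\|_1\le3$, and

$$-\operatorname{Im}x^*\Delta(a_la_l^*)x=\sum_{p\ge1}\kappa_p\sin p\theta_l.$$

Summation by parts gives

$$(2-2\cos\theta)\sum_{p\ge1}\kappa_p\sin p\theta=\kappa_0\sin\theta+\sum_{p\ge1}(2\kappa_p-\kappa_{p+1}-\kappa_{p-1})\sin p\theta.$$

Here $2\kappa_p-\kappa_{p+1}-\kappa_{p-1}=\sum_j(\nabla u)_j(\nabla u)_{j+p}$, so the last sum has modulus at most $9$. Since $\theta_l\le1$ and $m\theta_l$ is large, we get $\sum_p\kappa_p\sin p\theta_l\ge m/(4\theta_l)$. Finally, $\ell\le\theta_-$ implies

$$\sum_l\frac\ell{\theta_l}\ge\frac12\int_{\theta_-}^{\theta_+}\frac{d\theta}\theta\ge\frac14\int_{\theta_-}^{\theta_+}\frac{d\theta}{\sin\theta}=\frac14\log\frac{t_+}{t_-}=\frac h2.$$

This proves the last inequality in (d). □

**Theorem 4.3.** *Fix $0<\omega<2$. There is a constant $c_\omega>0$ with the following properties.*

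(a) *Let $0<\alpha\le1$. For every $K\ge K_0(\omega,\alpha)$, there is an SPD matrix $A$ with*

$$N_\omega(A)\le K,\qquad R_\omega(A_\alpha)\ge c_\omega\alpha^2K^2.$$

(b) *For every $K\ge K_0(\omega)$ and every $k\ge1$, there is an SPD matrix $A$ of order greater than $k$ with*

$$N_\omega(A)\le K,\qquad R_\omega(A^{(k)})\ge c_\omega\Phi(K,k).$$

*Proof.* We use Lemma 4.2 in two ways. Its parts (c) and (d) give

$$|x^*\Delta(B)x|\le Cm.\tag{4.6}$$

For (a), take $r=1$, so that $m=H$ and $d=1$. The matrix $E_1$ is a sum of two real positive semidefinite matrices of rank at most one. By linearity and (4.2), one of them, written $FF^T$ with $F$ a column vector, satisfies

$$|\operatorname{Im}x^*\Delta(FF^T)x|\ge c\sqrt H\,m.\tag{4.7}$$

Put $S=B-FF^T$ and $G=B$.

For (b) with $k\ge4$, take $r=\lfloor k/4\rfloor$ and write $E_0+E_1=FF^T$, where $F$ is real with $k$ columns. Put $S=B-E_1$ and $G=B+E_0$.

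In both cases $G=S+FF^T$ has diagonal entries in $[1/3,3]$, and $S\succeq B/2$. Therefore, for real $y'$,

$$\|y'\|^2+\|\Delta(G)y'\|^2+\|F^Ty'\|^2\le CH\,y'^TSy'.\tag{4.8}$$

For the third term we used $\|F^Ty'\|^2\le y'^TGy'\le2\|y'\|\|\Delta(G)y'\|$.

Define

$$A=\begin{bmatrix}I&F^T\\F&G\end{bmatrix}.$$

For $y=(y_0,y')$ we have $y^TAy=\|y_0+F^Ty'\|^2+y'^TSy'$. Thus $A$ is SPD with Schur complement $S$. The two blocks of $M^Ty$ are

$$\omega^{-1}(y_0+F^Ty')+(1-\omega^{-1})F^Ty'\qquad\text{and}\qquad\tfrac\tau2\operatorname{diag}(G)\,y'+\Delta(G)y'.$$

By (4.8) and Lemma 2.3, $N_\omega(A)\le C_\omega H$. Choose $H=\lfloor K/C_\omega\rfloor$, so that $N_\omega(A)\le K$.

(a) If $\alpha<1$, then $y^TA_\alpha y=(1-\alpha)(y_0+F^Ty')^2+y'^TSy'$. The quadratic form of the diagonal of $A_\alpha$ is at most $(1-\alpha)y_0^2+2\|y'\|^2$. By (4.8), this is at most $CH\,y^TA_\alpha y$. The same holds for $\alpha=1$, with $y_0$ omitted.

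The trailing block of order $2m$ of $A_\alpha$ is $B-\alpha FF^T\preceq B$. Use the test vector $(0,x)$, or $x$ if $\alpha=1$. By (4.6), (4.7), and Lemma 4.2(d), Lemma 4.1 applies for large $H$ with $\beta=C\tau H$ and $\Lambda=c\alpha H^{3/2}$, since the order is at most $2H+1$. It gives $R_\omega(A_\alpha)\ge c\alpha^2H^2/\tau$.

(b) Let $k\ge4$. The diagonal entries of $S$ are at most $2d$, and $I/(8H)\preceq S\preceq B$. By (4.2), (4.6), and Lemma 4.2(d), we may take $\beta=16\tau s$ and $\Lambda=cH^2h$ in Lemma 4.1. Since $\Lambda/\beta\ge cHh/\tau$, the last inequality in (4.2) verifies the logarithmic condition for large $H$, uniformly in $r$. Hence

$$R_\omega(A^{(k)})\ge\frac{cH^4h^2}{\tau s}\ge c_\omega\Phi(H,r)\ge c_\omega\Phi(K,k).$$

The last step holds because $\log\Phi$ is a Lipschitz function of $(\log K,\log k)$.

For $k\le3$, use $I_{k-1}\oplus A$, where $A$ comes from (a) with $\alpha=1$. The identity block has $N_\omega=1/(\omega(2-\omega))$, which is at most $K$ for large $K$. □

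Theorems 3.3 and 4.3 together answer the question of the introduction.

**Corollary 4.4.** *For $0<\omega<2$, $K\ge K_0(\omega)$, and $k\ge1$,*

$$c_\omega\Phi(K,k)\le\sup_AR_\omega(A^{(k)})\le\sup_AN_\omega(A^{(k)})\le C\,\Phi(K,k),$$

*where $A$ ranges over the SPD matrices of all orders greater than $k$ with $N_\omega(A)\le K$.*

*Remark 4.5.* Fix $0<\omega\le\gamma<2$ and put $\vartheta=\omega/\gamma$. Then $T_{\gamma,\omega}=(1-\vartheta)I+\vartheta T_\gamma$, so $1/(1-\rho(T_{\gamma,\omega})^2)\le2N_\gamma/\vartheta$. In the other direction, the number $\zeta$ of Lemma 4.1, taken for the parameter $\gamma$, gives the AOR eigenvalue $\lambda=1-2\vartheta/(\zeta+1)$. It satisfies $1-|\lambda|^2\le4(\beta+1)/\Lambda^2$. Thus, for large $K$, the worst asymptotic AOR sweep count for $A^{(k)}$ under the hypothesis $N_\gamma(A)\le K$ also has the order $\Phi(K,k)$.

The comparison theorems for $M$-matrices involve spectral radii only. For SPD matrices there is no dimension-free theorem of that kind. Our example modifies the matrices with constant off-diagonal entries used in [8].

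**Theorem 4.6.** *Let $0<\varepsilon<1$, $n\ge4$, and $J=\{1,4,5,\dots,n\}$. Let $A$ be the symmetric matrix with unit diagonal and*

$$a_{23}=0,\qquad a_{2j}=a_{3j}=\sqrt{\varepsilon/2},\qquad a_{ij}=\varepsilon\qquad(i,j\in J,\ i\ne j).$$

*Then $A$ is SPD and $\rho(T_1(A))\le\varepsilon$. If $\varepsilon(n-3)\ge2\log(5/\varepsilon)$, then*

$$\rho(T_1(A^{(1)}))\ge1-\frac{\log(5/\varepsilon)}{\varepsilon(n-3)}.\tag{4.9}$$

*Proof.* Consider first any SPD matrix $G$ of order $m$ with $g_{ij}=\langle u_i,u_j\rangle$ for $i\ne j$, where the $u_j$ are nonzero vectors in $R^2$. Let $\lambda$ differ from $1$ and from every $\|u_j\|^2/g_{jj}$. Let $X_j$ be the linear map that fixes $u_j^\perp$ and multiplies $u_j$ by

$$\frac{\lambda(g_{jj}-\|u_j\|^2)}{\lambda g_{jj}-\|u_j\|^2}.$$

We claim that $\lambda$ is an eigenvalue of $T_1(G)$ exactly when it is an eigenvalue of $X_m\cdots X_1$.

With $q_j=\lambda\sum_{i<j}x_iu_i+\sum_{i\ge j}x_iu_i$, the equation $T_1(G)x=\lambda x$ reads

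$$(\lambda g_{jj}-\|u_j\|^2)x_j+u_j^Tq_j=0,\qquad1\le j\le m.\tag{4.10}$$

Hence $q_{j+1}=q_j+(\lambda-1)x_ju_j=X_jq_j$ and $q_{m+1}=\lambda q_1$. Also, $q_1=0$ would force $x=0$. Conversely, let $q_1$ be an eigenvector of $X_m\cdots X_1$ for $\lambda$. Put $q_{j+1}=X_jq_j$ and define $x_j$ by (4.10). Summing the increments gives $q_1=\sum_jx_ju_j$. Thus $x\ne0$ and the $q_j$ have the required form, which proves the claim.

For $A$, take $u_2=(1,0)$, $u_3=(0,1)$, and $u_j=\sqrt{\varepsilon/2}\,(1,1)$ for $j\in J$. Then

$$y^TAy=\Big\|\sum_jy_ju_j\Big\|^2+(1-\varepsilon)\sum_{j\in J}y_j^2,$$

so $A$ is SPD and $1$ is not an eigenvalue of $T_1(A)$. Moreover, $X_3X_2=0$. By the claim, the eigenvalues of $T_1(A)$ lie in $\{0,\varepsilon\}$.

For $A^{(1)}$, take

$$u_2=\frac{(\sqrt{1-\varepsilon},\,1)}{\sqrt2},\qquad u_3=\frac{(\sqrt{1-\varepsilon},\,-1)}{\sqrt2},\qquad u_j=\big(\sqrt{\varepsilon(1-\varepsilon)},\,0\big)\quad(j\ge4).$$

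The diagonal entries are $1-\varepsilon/2$ for $j=2,3$ and $1-\varepsilon^2$ for $j\ge4$. Thus $X_2$ and $X_3$ are the orthogonal projectors onto the lines through $(1,-\sqrt{1-\varepsilon})$ and $(1,\sqrt{1-\varepsilon})$. For $j\ge4$ we have $X_j=\operatorname{diag}(\mu,1)$, where $\mu=\lambda/((1+\varepsilon)\lambda-\varepsilon)$.

The product has rank one. Computing its trace, we find that $\lambda\in(\varepsilon/(1+\varepsilon),1)$ is an eigenvalue of $T_1(A^{(1)})$ exactly when

$$\lambda=\frac\varepsilon{(2-\varepsilon)^2}\big(\mu^{n-3}-1+\varepsilon\big).\tag{4.11}$$

At $\lambda=1$ the right side is $\varepsilon^2/(2-\varepsilon)^2<1$. Let $\lambda_0\ge1/2$ be the right side of (4.9). At $\lambda_0$ we have $\mu\ge e^{\varepsilon(1-\lambda_0)}$, so $\mu^{n-3}\ge5/\varepsilon$, and the right side of (4.11) is at least $1$. By continuity, (4.11) has a root in $(\lambda_0,1)$. □

## 5. Numerical Examples

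The first example illustrates Theorem 4.6. The second shows why the parameters in (1.3) were taken to be equal.

*Example 5.1.* Take $\varepsilon=1/2$ in Theorem 4.6. All off-diagonal entries of $A$ are then $1/2$, except that $a_{23}=a_{32}=0$. Equation (4.11) becomes

$$\Big(\frac{2\lambda}{3\lambda-1}\Big)^{n-3}=\frac{9\lambda+1}2.\tag{5.1}$$

Its unique root in $(1/3,1)$ is an eigenvalue of the Gauss-Seidel matrix after elimination. Table 1 lists rounded values of this root.

**Table 1:** Gauss-Seidel convergence before and after one elimination step for Example 5.1.

| $n$ | Upper bound for $\rho(T_1(A))$ | Eigenvalue of $T_1(A^{(1)})$ from (5.1) |
|---|---|---|
| 4 | 0.5 | 0.452 |
| 13 | 0.5 | 0.793 |
| 103 | 0.5 | 0.970 |
| 1003 | 0.5 | 0.997 |

*Example 5.2.* The matrix

$$A=\begin{bmatrix}1&0.96&0.6\\0.96&1&0.776\\0.6&0.776&1\end{bmatrix}$$

has leading principal minors $1$, $0.0784$, and $0.010176$, so it is SPD. For $\alpha_2=1$ and $\alpha_3=0$, the nonzero eigenvalues of $T_1(P(\alpha)A)$ solve

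$$0.0784\lambda^2-0.183424\lambda+0.1152=0.$$

Both have modulus $6\sqrt2/7>1$. Unequal parameters in $[0,1]$ can therefore destroy convergence for an SPD matrix. By Lemma 2.4, equal parameters in $[0,1]$ never do.

## References

[1] A. Hadjidimos, "Accelerated overrelaxation method," *Mathematics of Computation*, vol. 32, no. 141, pp. 149–157, 1978.

[2] J. P. Milaszewicz, "Improving Jacobi and Gauss-Seidel iterations," *Linear Algebra and Its Applications*, vol. 93, pp. 161–170, 1987.

[3] A. Hadjidimos, D. Noutsos, and M. Tzoumas, "More on modifications and improvements of classical iterative schemes for M-matrices," *Linear Algebra and Its Applications*, vol. 364, pp. 253–279, 2003.

[4] M. Alanelli and A. Hadjidimos, "Block Gauss elimination followed by a classical iterative method for the solution of linear systems," *Journal of Computational and Applied Mathematics*, vol. 163, pp. 381–400, 2004.

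[5] Q. Liu and G. Chen, "Convergence analysis of preconditioned AOR iterative method for linear systems," *Mathematical Problems in Engineering*, vol. 2010, Article ID 341982, 2010.

[6] P. Oswald, "On the convergence rate of SOR: a worst case estimate," *Computing*, vol. 52, no. 3, pp. 245–255, 1994.

[7] P. Oswald and W. Zhou, "Random reordering in SOR-type methods," arXiv:1510.04727.

[8] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Mathematical Programming*, vol. 185, pp. 487–520, 2021.

[9] J. Lok and E. Rebrova, "Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations," arXiv:2506.09394.

[10] J. Xu and L. Zikatanov, "The method of alternating projections and the method of subspace corrections in Hilbert space," *Journal of the American Mathematical Society*, vol. 15, pp. 573–597, 2002.

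[11] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, Providence, RI, USA, 1989.

[12] W. Kahan, "Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$," *Proceedings of the American Mathematical Society*, vol. 39, pp. 235–241, 1973.
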